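# Reverse Kron Reduction of Radial Networks with Missing Phases Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial network of uniform three-phase lines, with no shunts and with hidden nodes of degree at least 3, can be computed efficiently from the Kron reduction of its admittance matrix. We show that the problem becomes hard if lines may have one or two phases and a phase may be interrupted along the network. Deciding whether a matrix is the Kron reduction of such a uniform network is NP-hard. Unless NP = RP, the topology cannot be found in polynomial time even when it is unique. The decision problem is also NP-hard for arbitrary passive lines, and for networks that combine single-phase laterals with $\Delta\Delta$ transformers. For feeders, in which every phase conductor reaches a measured root, we give a polynomial-time algorithm that finds a network with a given Kron reduction, and a necessary and sufficient condition for that network to be unique. These two results do not need uniform lines.

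## 1 Introduction

### 1.1 Motivation and summary

If the unmeasured nodes of a network inject no current, the phasors at the measured nodes reveal only the Kron reduction $\bar Y$ of the admittance matrix $Y$. Low [1] recovers $Y$ from $\bar Y$ for a three-phase radial network without shunts, provided that hidden nodes have degree at least 3 and the lines are uniform.

Distribution networks also contain single-phase lines, two-phase lines and transformers. Section 2 of [1] asserts, without proof, that the results there carry over to single-phase and two-phase lines. It excludes $\Delta\Delta$ transformers because their admittance matrices are singular. This paper determines how far such extensions can go.

**Summary.** All our networks are radial and have no shunts, and $\bar Y$ is known exactly. We prove four results.

1. *Uniform lines* (Theorem 2). If phases may be missing and interrupted, it is NP-hard to decide whether $\bar Y$ comes from a uniform network. Unless NP = RP, no polynomial-time algorithm finds the topology, even if all uniform networks that fit $\bar Y$ have the same topology. The construction uses polynomially bounded lengths and one fixed unit impedance, in which one phase is uncoupled from the other two.
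2. *Arbitrary lines and transformers* (Theorem 3). The decision problem is also NP-hard when the impedances are only required to be symmetric with positive definite real part. Three-phase lines, single-phase laterals and $\Delta\Delta$ transformers suffice. This reduction uses exponentially large numbers.
3. *Uniqueness for feeders* (Theorem 5). A feeder is a network of one-, two- and three-phase lines in which every conductor reaches a measured root. We characterize the feeders that are determined by $\bar Y$. The condition depends only on the topology. When it holds, $Y$ is recovered in $O(M^3)$ arithmetic operations, where $M$ is the number of measured nodes.
4. *An algorithm for all feeders* (Theorem 6). A feeder with Kron reduction $\bar Y$ can be found in polynomial time whenever one exists.

The assertion in [1] therefore needs two restrictions. Efficient computation needs a restriction on interrupted phases. Uniqueness needs more than degree 3, even for feeders. Our hard instances have many interruptions and are not typical of distribution systems.

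**Organization and notation.** Section 2 defines the problem. Sections 3 and 4 prove the lower bounds. Sections 5 and 6 treat feeders.

The phases are $a,b,c$, with unit vectors $e_a,e_b,e_c$. We write $A[\Phi,\Psi]$ for a submatrix, $A[\Phi]:=A[\Phi,\Phi]$, and $A^{\phi\psi}$ for an entry. The Schur complement of a principal block $A[\Sigma]$ is $A/A[\Sigma]$. The identity matrix is $\mathbf I$, and $\mathbf 1:=(1,1,1)$.

### 1.2 Prior work

*Radial networks with hidden nodes.* Reverse Kron reduction is solved for single-phase trees in [2] and for uniform three-phase trees in [1]. Another approach [3, 4] uses the additivity of impedances along paths, together with recursive grouping [5]. In [4], unbalanced networks are handled by an approximate scalar model. When every line has three phases, additivity already makes uniform lines unnecessary, and we claim no novelty for that special case of Theorem 5.

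*Missing phases.* The shared-path formula (5) below appears in [6], where it is used to learn phases and topology from voltage statistics. Our definition of a feeder is the connectivity condition used in [7] to prove invertibility of the admittance matrix. We know of no earlier hardness result for reversing an exact Kron reduction of a radial network, and of no exact uniqueness criterion with missing phases.

*Combinatorial realization.* Completing a partial distance matrix to a tree metric is NP-complete [8]. There, any number of prescribed paths may pass through a node, whereas here a node meets at most three conductors. Interval models with all lengths and all overlaps prescribed can be found in linear time [9].

We use several known ideas. Cutting a line into gaps by fixed obstacles is standard in scheduling reductions [10]. The encoding of Latin squares by numbers follows [11]. Splitting a rooted tree by connected components goes back to [12]. The extremal property of Schur complements in Section 6 is that of shorted operators [13].

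## 2 Network identification problem

In this section we extend the model of [1] to singular line admittances and express $\bar Y$ as a quadratic form.

### 2.1 Admittance matrix $Y$

**Assumption 1 (Lines).** The network is a tree and has no shunts. Each line $e$ has admittance $y_e=U_ez_e^{-1}U_e^{\sf T}$. Here $U_e$ is a real $3\times r_e$ matrix of rank $r_e\ge1$, and $z_e$ is complex symmetric with $\operatorname{Re}z_e\succ0$.

A line $e=(j,k)$ adds $y_e$ to the blocks $(j,j)$ and $(k,k)$ of $Y$, and $-y_e$ to the blocks $(j,k)$ and $(k,j)$. Its current lies in the column space $W_e$ of $U_e$. The model of [1] is the case where every $r_e$ is 3.

A *phase line* with phase set $\Phi_e$ has the vectors $e_\phi$, $\phi\in\Phi_e$, as the columns of $U_e$. A $\Delta\Delta$ transformer with equal windings has, in per unit, an admittance proportional to $3\mathbf I-\mathbf 1\mathbf 1^{\sf T}$, so that $W_e=\mathbf 1^\perp$.

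### 2.2 Hidden nodes and Kron reduction $\bar Y$

Each node is measured or hidden, and hidden nodes inject no current. We use $M$ for the set of measured nodes and for their number. Let subscripts 1 and 2 refer to measured and hidden nodes. The Kron reduction is the map $V_1\mapsto I_1=\bar YV_1$ defined by $Y(V_1,V_2)=(I_1,0)$. It equals $Y/Y_{22}$ when $Y_{22}$ is invertible.

Orient the lines arbitrarily. For injections $I=(I_i)_{i\in M}$, let $x_e(I)$ be the sum of the $I_i$ on the tail side of $e$. Define
$$\mathcal I:=\Big\{I:\ \sum_iI_i=0,\ \ x_e(I)\in W_e\text{ for all }e\Big\}.$$
For $I,J\in\mathcal I$, write $x_e(I)=U_e\iota_e(I)$ and put
$$Q(J,I):=\sum_e\iota_e(J)^{\sf T}z_e\,\iota_e(I).\tag{1}$$

**Lemma 1.** Suppose Assumption 1 holds. Let the columns of $B$ be a real basis of $\mathcal I$, and let $Q_B$ be the matrix of $Q$ in this basis. Then $\bar Y$ is well defined and $\bar Y=BQ_B^{-1}B^{\sf T}$. Hence $\bar Y$ and $(\mathcal I,Q)$ can be computed from each other in polynomial time.

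*Proof.* Let $\Delta V_e$ be the voltage drop on $e$. Suppose $Y_{22}u=0$ and put $V=(0,u)$. Then $\operatorname{Re}V^*YV=0$. Since $\operatorname{Re}z_e^{-1}\succ0$, every $U_e^{\sf T}\Delta V_e$ vanishes, so $Y_{12}u=0$. As $Y$ is symmetric, $Y_{22}V_2=-Y_{21}V_1$ is therefore always solvable, and $I_1$ does not depend on the solution.

By Kirchhoff's current law, line $e$ carries $x_e(I_1)$. Hence $I_1\in\mathcal I$ and $U_e^{\sf T}\Delta V_e=z_e\iota_e(I_1)$. For $J\in\mathcal I$ we get
$$J^{\sf T}V_1=\sum_ex_e(J)^{\sf T}\Delta V_e=Q(J,I_1).$$
With $I_1=B\xi$ this reads $B^{\sf T}V_1=Q_B\xi$. The matrix $Q_B$ is invertible because $\operatorname{Re}Q_B\succ0$. ∎

### 2.3 Admittance matrix identification

A *conductor* of phase $\phi$ is a connected component of the subgraph formed by the phase lines that carry $\phi$. Distinct conductors of one phase share no node. A phase is *interrupted* if it has more than one conductor.

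**Assumption 2 (Hidden nodes).** No hidden node has degree 1 or 2.

**Assumption 3 (Phase lines).** All lines are phase lines, and every leaf of a conductor is measured.

The second clause excludes dead ends, which never carry current. Under Assumption 3, $\mathcal I$ consists of the injections that vanish on absent phases and sum to zero on each conductor. So $\bar Y$ determines the measured nodes of each conductor, and the conductor is the subtree that they span.

**Assumption 4 (Uniform lines).** There are a $3\times3$ symmetric unit impedance $z$ with $\operatorname{Re}z\succ0$ and lengths $\lambda_e>0$ such that $z_e=\lambda_ez[\Phi_e]$.

**Network identification problem.** Given $\bar Y$ with rational real and imaginary parts, find a network in a prescribed class whose Kron reduction is $\bar Y$, or report that there is none.

We call such a network a *realization*. Its *topology* is the tree together with the phase sets of the lines. Networks that differ only in the names of hidden nodes are regarded as equal.

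## 3 Hardness for uniform lines

In this section we encode Latin squares in networks that satisfy Assumptions 1–4.

A partial Latin square of order $q$ is a $q\times q$ array in which some cells hold symbols from $\{1,\dots,q\}$, with no repetition in a row or column. A completion fills the other cells under the same rule. We use two known results.

* There is a polynomial-time map from Boolean formulas to partial Latin squares under which the number of completions equals the number of satisfying assignments [14, 15].
* If a randomized polynomial-time algorithm never accepts an unsatisfiable formula, and accepts each uniquely satisfiable formula with probability at least $1/2$, then NP = RP [16].

Let
$$z_*:=\begin{bmatrix}2&1&0\\1&2&0\\0&0&2\end{bmatrix}.$$

**Theorem 2 (Uniform lines).** From a partial Latin square of order $q$ with an empty cell, one can compute in polynomial time a matrix $\bar Y$ whose realizations under Assumptions 1–4 have the following properties.

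1. Their topologies are in bijection with the completions, and a completion can be read from its topology in polynomial time.
2. Their unit impedance is $z_*$, up to a positive factor. Each topology is attained with $z=z_*$ and integer lengths $O(q^3)$.

Consequently, under Assumptions 1–4, deciding whether a realization exists is NP-hard. Unless NP = RP, no randomized polynomial-time algorithm finds the topology on all inputs for which it exists and is unique. Both statements hold whether or not $z$ is given.

### 3.1 Step 1: Numerical encoding

Let there be $n$ empty cells, and put $d:=2q$ and $T:=6d^3$. Form three lists of numbers:

* $\alpha=6(rd^2+m)$ for each row $r$ and each symbol $m$ missing from it;
* $\beta=6(kd+q-m)$ for each column $k$ and each symbol $m$ missing from it;
* $\tau=6(rd^2+kd+q)$ for each empty cell $(r,k)$.

Each list consists of $n$ positive multiples of 6, all at most $T$. A symbol is missing from equally many rows and columns, so
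$$\sum_i\alpha_i+\sum_i\beta_i=\sum_j\tau_j.\tag{2}$$

A *matching* assigns to each $j$ one $\alpha$ and one $\beta$ with sum $\tau_j$, using each number once. Divide by 6 and compare digits in base $d$. This shows that $\alpha+\beta=\tau$ holds exactly when the rows, columns and symbols agree. Hence matchings are in bijection with completions.

### 3.2 Step 2: Construction of $\bar Y$

The measured nodes are $o,s,t$, the nodes $p_j,q_j$ for $1\le j<2n$, and the nodes $f_k,g_k$ for $1\le k\le2n$. Put $q_0:=s$ and $p_{2n}:=t$.

Let $h_0:=h_{2n}:=0$. For $0<j<2n$, let $h_j:=2T$ if $j$ is odd and $h_j:=1$ if $j$ is even. Define
$$\gamma_{2j-1}:=7T,\qquad\gamma_{2j}:=10T+\tau_j+4\quad(1\le j\le n),\qquad L:=2n-1+\sum_{j=1}^{2n}\gamma_j,$$
$$\sigma_i:=7T+\alpha_i,\qquad\sigma_{n+i}:=10T+\beta_i\quad(1\le i\le n).$$

A *wire* $v\to w$ on phase $\phi$ is the injection $e_\phi$ at $v$ and $-e_\phi$ at $w$. Let $\mathcal I$ have the following wires as its basis.

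| Wire | Phase | Length | Overlap |
|---|---|---|---|
| three reference wires $o\to s$ | $a$, $b$, $c$ | | |
| trunk $s\to t$ | $b$ | $L$ | |
| posts $p_j\to q_j$, $1\le j<2n$ | $a$ | $1+2h_j$ | $1$ |
| links $q_{j-1}\to p_j$, $1\le j\le2n$ | $c$ | $h_{j-1}+\gamma_j+h_j$ | |
| items $f_k\to g_k$, $1\le k\le2n$ | $a$ | $\sigma_k+2$ | $\sigma_k$ |

Define a symmetric matrix $Q_B$ as follows. Its block on the reference wires is $z_*$. The diagonal entry of any other wire is twice its length. The entry between the trunk and a post or item is the listed overlap. All remaining entries are zero.

By (2), the overlaps sum to $L-4n$. Each overlap is less than the length of its wire, so the Schur complement onto the trunk exceeds $2L-L/2$. Thus $Q_B\succ0$, and we set $\bar Y:=BQ_B^{-1}B^{\sf T}$.

### 3.3 Step 3: Realizations of $\bar Y$

*Proof of Theorem 2.* Consider any realization. By Lemma 1 it has the prescribed $(\mathcal I,Q)$. By (1), the value of $Q$ on two wires of phases $\phi,\psi$ is $z^{\phi\psi}$ times the signed length of the common part of their paths. The reference wires follow one path, so $z$ is a positive multiple of $z_*$. Rescale so that $z=z_*$. The table then gives actual path lengths and actual signed overlaps with the $s$–$t$ path, which we also call the trunk.

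For a node $v$, let $\eta(v)$ be its distance from the trunk. Let its *position* $\pi(v)\in[0,L]$ be the distance from $s$ to the trunk node nearest $v$. A wire $v\to w$ has overlap $\pi(w)-\pi(v)$. If this is nonzero, the wire has length
$$\eta(v)+|\pi(w)-\pi(v)|+\eta(w).$$
The reference wire on phase $b$ has zero overlap, so $\pi(o)=0$.

*The posts are in order.* Each post and each item occupies a closed interval of the trunk. These intervals belong to different conductors of phase $a$, so they are disjoint. They avoid $s$, which is on another such conductor, and $t$, which has no phase $a$. The ends of posts and items have no phase $b$, so they lie off the trunk.

We may therefore write
$$\eta(p_j)=h_j+\theta_j,\qquad\eta(q_j)=h_j-\theta_j,\qquad|\theta_j|<h_j\quad(0<j<2n),$$
and we put $\theta_0:=\theta_{2n}:=0$. The two ends of link $j$ have different positions, so its length gives
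$$G_j:=|\pi(p_j)-\pi(q_{j-1})|=\gamma_j+\theta_{j-1}-\theta_j.\tag{3}$$
Hence $\sum_jG_j=L-(2n-1)$. The signed differences $\pi(p_j)-\pi(q_{j-1})$ have the same sum, because each post has overlap 1. So all these differences are positive. The posts thus appear in order and leave $2n$ open gaps, of lengths $G_1,\dots,G_{2n}$.

*The items form a matching.* Each item lies in one gap. By (3), odd gaps are shorter than $10T$ and even gaps are shorter than $14T$. Every item occupies more than $7T$, so no gap holds two. Hence each gap holds exactly one item. The $n$ items made from the $\beta$'s occupy more than $10T$ each, so they fill the even gaps.

Let $\alpha$ and $\beta$ belong to the items in gaps $2j-1$ and $2j$. Then
$$17T+\alpha+\beta<G_{2j-1}+G_{2j}=17T+\tau_j+4+\theta_{2j-2}-\theta_{2j}\le17T+\tau_j+6.$$
The numbers $\alpha,\beta,\tau_j$ are multiples of 6, so $\alpha+\beta\le\tau_j$. By (2), equality holds for every $j$.

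*The matching determines the topology.* The measured nodes off the trunk have distinct positions. By Assumption 2, each is joined to the trunk by a single line, and the interior trunk nodes are exactly the attachment points of the posts and items. The matching fixes the order of these points, and hence the tree. Assumption 3 then fixes the phases of each line. Different matchings give different orders.

*Every matching occurs.* Suppose a matching assigns $\alpha,\beta$ to $j$. Take $\theta_{2j}:=0$ and $\theta_{2j-1}:=-(\alpha+2)$, so that $|\theta_{2j-1}|<2T$. Then (3) gives
$$G_{2j-1}=7T+\alpha+2,\qquad G_{2j}=10T+\beta+2.$$
Lay out a trunk with these gaps, and attach $p_j,q_j$ by laterals of lengths $h_j+\theta_j$ and $h_j-\theta_j$. Centre each item in its gap and attach its ends by laterals of length 1. Join $o$ to $s$ by a line of length 1. Give each line the phases of the wires that use it.

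This network satisfies Assumptions 1–4 with $z=z_*$, and its lengths are integers of size $O(T)$. It has the prescribed conductors. It also has the prescribed $Q$, since $z_*^{ac}=z_*^{bc}=0$. This proves parts 1 and 2.

NP-hardness follows from the first quoted result. For the last claim, run the supposed algorithm for its time bound on the matrix built from a formula. Accept if its output yields a valid completion. The second quoted result then gives NP = RP. ∎

**Remark 1.** The proof uses the zero entries of $z_*$. In particular, $z_*^{ac}=0$ conceals which link runs beside an item. We do not know the complexity for uniform lines with interrupted phases when all mutual impedances are nonzero.

## 4 Hardness for arbitrary lines and transformers

Dropping Assumption 4 enlarges the set of realizations, which might make one easier to find. In this section we show that the condition $\operatorname{Re}z_e\succ0$ is itself a source of hardness.

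Fix one of two kinds of *blocking line*: a two-phase line on $\{b,c\}$, or a $\Delta\Delta$ transformer. In either case its currents lie in a plane $P$ with $e_a\notin P$.

**Theorem 3 (Arbitrary lines).** For either kind of blocking line, it is NP-hard to distinguish the following cases.

1. $\bar Y$ has a realization that satisfies Assumptions 1 and 2 and consists of three-phase lines, laterals on phase $a$, and blocking lines. For two-phase blocking lines it also satisfies Assumption 3.
2. $\bar Y$ has no realization that satisfies Assumption 1.

*Proof.* We reduce from the NP-complete problem PARTITION [10]: given positive integers $w_1,\dots,w_n$, decide whether $\sum_k\pm w_k=0$ for some choice of signs.

*Construction.* Use a fixed rational basis to give $P$ two coordinates. The measured nodes are $s$, $t$, and groups of three nodes $(k,1),(k,2),(k,3)$ for $1\le k\le n$. Let $\mathcal I$ consist of the injections
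$$I_s=-I_t=\xi\in P,\qquad I_{(k,i)}=x_{ki}e_a,\qquad x_{k1}+x_{k2}+x_{k3}=0.$$
Put $m_1:=(1,1)$, $m_2:=(1,-1)$, $m_3:=(-2,0)$ and $S:=\sum_kw_k$. Define $\bar Y$, through Lemma 1, by the positive definite form
$$Q:=(3S+1)\,\xi^{\sf T}\xi+\sum_{k,i}w_k^{-1}\big(x_{ki}+w_km_i^{\sf T}\xi\big)^2.$$
For each $k$, the three quantities in parentheses sum to zero. Hence, for any indices $j_1,\dots,j_n\in\{1,2,3\}$,
$$Q=\xi^{\sf T}R\,\xi+\sum_{k,i}F_{ki},\tag{4}$$
where
$$F_{ki}:=w_k^{-1}\big(x_{ki}+w_k(m_i-m_{j_k})^{\sf T}\xi\big)^2,\qquad R:=(3S+1)\mathbf I-3\sum_kw_km_{j_k}m_{j_k}^{\sf T}.$$

The first diagonal entry of $R$ is $1-9\sum_{k:j_k=3}w_k$. So $R\succeq0$ forces every $j_k$ to be 1 or 2. In that case $R$ has unit diagonal and off-diagonal entry $3\sum_k(-1)^{j_k}w_k$. Therefore $R\succeq0$ exactly when the $j_k$ describe a partition, and then $R=\mathbf I$.

*A realization gives a partition.* Let $T_k$ be the subtree spanned by group $k$. Every line of $T_k$ has $e_a\in W_e$. If $T_k$ and $T_l$ shared a node for $k\ne l$, the wire $(k,1)\to(l,1)$ on phase $a$ would belong to $\mathcal I$. So these subtrees are disjoint.

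Each $T_k$ consists of three legs, possibly trivial, that meet at one node. The $s$–$t$ path uses lines from at most two of them. Let $j_k$ index a leg from which it uses no line.

A line in leg $i$ of $T_k$ carries $\pm x_{ki}e_a+\epsilon\xi$, where $\epsilon=\pm1$ on the $s$–$t$ path and $\epsilon=0$ elsewhere. A line outside all the $T_k$ carries $\epsilon\xi$. Taking real parts in (1) gives
$$Q=Q_0(\xi)+\sum_{k,i}Q_{ki},\qquad Q_{ki}=r_{ki}x_{ki}^2+2x_{ki}\,\mu_{ki}^{\sf T}\xi+\xi^{\sf T}A_{ki}\xi,$$
where all summands are positive semidefinite forms and $\mu_{kj_k}=0$.

Compare this with (4). The three squares $x_{ki}^2$ are linearly independent on the plane $\sum_ix_{ki}=0$, so $r_{ki}=1/w_k$. The mixed terms show that $\mu_{ki}-m_i$ does not depend on $i$, so $\mu_{ki}=m_i-m_{j_k}$. Thus $Q_{ki}-F_{ki}$ is a form in $\xi$ alone. It equals the minimum of $Q_{ki}$ over $x_{ki}$, so it is nonnegative. Summing gives $R\succeq0$, and a partition exists.

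*A partition gives a realization.* Choose the $j_k$ so that $R=\mathbf I$. For each $k$, take a path of three hidden nodes joined by two three-phase lines. Attach the nodes of group $k$ to them by laterals on phase $a$, with $(k,j_k)$ in the middle. Connect $s$, these $n$ paths, and $t$ in series by $n+1$ blocking lines. Since $e_a\notin P$, this network has the prescribed $\mathcal I$.

Let $z_P(\xi)$ be the form of one fixed blocking line with real impedance, and let $\delta>0$. Give each blocking line the form $\delta z_P$. Give the middle lateral of group $k$ impedance $1/w_k$, and each outer lateral impedance $\delta$.

The three-phase line next to the outer lateral of $(k,i)$ carries $x_{ki}e_a\pm\xi$. This ranges over all currents, so the impedance of that line may be any positive definite form in $(x_{ki},\xi)$. Choose
$$F_{ki}+\frac{\xi^{\sf T}\xi}{2n}-\delta\Big(x_{ki}^2+\frac{n+1}{2n}z_P(\xi)\Big),$$
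which is positive definite for small $\delta$. The forms of all the lines add up to (4), and the network has the properties listed in case 1. ∎

## 5 Uniqueness for feeders

In this section we rule out interrupted phases and determine when the realization is unique.

### 5.1 Feeders and private phases

A *feeder* is a network that satisfies Assumptions 1–3 and has a designated measured node $0$ on every conductor. Since $\bar Y$ determines the measured nodes of each conductor, every other realization of its Kron reduction under Assumptions 1–3 is also a feeder.

Root the tree at $0$. Let $i\wedge j$ be the lowest common ancestor of $i$ and $j$, where a node counts as its own ancestor. Let $S_v$ be the set of measured nodes in the subtree of $v$.

For $v\ne0$, let $\Phi_v$ and $z_v$ belong to the line above $v$. Phase sets can only shrink going down the tree. The phase set of a hidden node is the union of those of its children.

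Put $\Phi_0:=\{a,b,c\}$ and $D_0:=0$. For a child $w$ of $v$, put $D_w:=D_v[\Phi_w]+z_w$. Let $Z$ be the matrix of $Q$ in the basis of wires $i\to0$. By (1), its blocks are
$$Z_{ij}=D_{i\wedge j}[\Phi_i,\Phi_j],\qquad i,j\in M\setminus\{0\}.\tag{5}$$
Assumption 1 becomes
$$\operatorname{Re}D_w\succ\operatorname{Re}D_v[\Phi_w]\quad\text{for every child $w$ of $v$}.\tag{6}$$
Write $\rho^\phi_{ij}:=\operatorname{Re}Z_{ij}^{\phi\phi}$. If $i,j\in S_v\setminus\{0\}$ have phase $\phi$, then (5) and (6) give
$$\rho_{ij}^\phi\ge\operatorname{Re}D_v^{\phi\phi},\quad\text{with equality if and only if }i\wedge j=v.\tag{7}$$

If $w$ has a hidden parent, let $\Pi_w$ be the set of phases of $w$ that no sibling of $w$ has. We call these phases *private*. If the parent is measured, put $\Pi_w:=\emptyset$.

**Lemma 4 (Free entries).** For $v\ne0$, the entries of $D_v$ that do not occur in (5) are exactly those in the blocks $\Pi_w\times\Pi_w$, where $w$ is a child of $v$.

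*Proof.* If $v$ is measured, then $D_v=Z_{vv}$. If $v$ is hidden, $D_v^{\phi\psi}$ occurs exactly when one child has $\phi$ and a different child has $\psi$. This fails exactly when both phases are private to the same child. ∎

We call these entries *free*.

**Example 1.** Suppose a lateral on phase $a$ leaves a three-phase trunk at a hidden node of degree 3. Then $b$ and $c$ are private. A small symmetric $2\times2$ block can be moved between the two trunk impedances without changing $\bar Y$.

Uniform lines need not remove such ambiguity. Take $z=z_*$ and let a line on $\{a,c\}$ split into two single-phase laterals. Then $\bar Y$ determines only two sums of the three lengths. ∎

### 5.2 Uniqueness criterion

**Theorem 5 (Unique realization).** A feeder is the only feeder with its Kron reduction if and only if the following conditions hold.

* **(U1)** No node has a private phase. Equivalently, each phase present at a hidden node is on at least three of its lines.
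* **(U2)** Any two children of a measured node have a common phase.
* **(U3)** If $J$ consists of at least two, but not all, children of a hidden node, then some phase belongs to two children in $J$ and to a child outside $J$.

In that case the feeder can be computed from $\bar Y$ in $O(M^3)$ arithmetic operations.

When every line has three phases, all three conditions follow from Assumption 2.

*Proof.* *Necessity.* Let $\varepsilon>0$ be small. If (U1) fails, change a free entry by $\varepsilon$.

If (U2) fails for children $w,w'$ of $v$, insert a hidden node $u$ between $v$ and these two children. Put $D_u:=D_v[\Phi_w\cup\Phi_{w'}]+\varepsilon\mathbf I$.

If (U3) fails for $v$ and $J$, insert a hidden node $u$ between $v$ and $J$, and start from $D_u:=D_v[\Phi_u]$. If a phase $\phi\in\Phi_u$ belongs to only one member of $J$, add $\varepsilon$ to $D_u^{\phi\phi}$. Otherwise $\phi$ belongs to no child outside $J$, and we subtract $\varepsilon$ from $D_v^{\phi\phi}$.

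In each case only free entries of the new tree are altered, so $Z$ is unchanged. Any new line has impedance $\varepsilon\mathbf I$, and (6) persists. We obtain a different feeder.

*Sufficiency.* Suppose (U1)–(U3) hold. Call two measured nodes *linked* if they have a common phase. We first show, by induction from the leaves, that $S_v$ is connected under linking for $v\ne0$.

If $v$ is measured, every node of $S_v$ is linked to $v$. If $v$ is hidden, join two children when they have a common phase. A component of this graph has at least two members by (U1), so it contains all the children by (U3). Hence $S_v$ is connected.

Now take another feeder with the same $Z$, and mark its objects by primes. Suppose $S_v=S'_{v'}$, as holds for the roots. We show that $v$ and $v'$ are both hidden or are the same measured node, and that their children have the same measured sets. Induction then gives equal topologies, and (U1) with Lemma 4 gives equal impedances.

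Put $\mu_\phi:=\operatorname{Re}D_v^{\phi\phi}$ and $\mu'_\phi:=\operatorname{Re}(D'_{v'})^{\phi\phi}$. For $v\neq0$, (U1) shows that $\mu_\phi=\rho^\phi_{ij}$ for some $i,j\in S_v$. So $\mu_\phi\ge\mu'_\phi$ by (7). This also holds at the root.

Let $w$ be a child of $v$. If $i,j\in S_w$, possibly equal, have phase $\phi$, then $\rho_{ij}^\phi>\mu_\phi\ge\mu'_\phi$. So they lie under one child of $v'$. By connectivity, all of $S_w$ lies under one child of $v'$. In particular, if $v'$ is measured, it lies in no $S_w$, so $v'=v$.

Suppose that $v$ is measured and $v'$ is hidden. Then $v$ is strictly below $v'$, so $\mu'_\phi<\rho_{vv}^\phi=\mu_\phi$ for all $\phi\in\Phi_v$. Every $j\in S_v$ has $\rho^\phi_{vj}=\mu_\phi$ for its phases $\phi$. So all of $S_v$ lies under one child of $v'$, contrary to Assumption 2.

Finally, suppose that the children of $v$ lying under some child of $v'$ form a set $J$ with $|J|\ge2$.

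* If $v$ is measured, then $\mu=\mu'$. Take a phase $\phi$ common to two members of $J$, using (U2).
* If $v$ is hidden, then $J$ omits a child, because $v'$ has at least two children. Take $\phi$ from (U3). A pair of nodes with phase $\phi$, one under $J$ and one under another child of $v$, has lowest common ancestors $v$ and $v'$. So $\mu_\phi=\mu'_\phi$.

In both cases, choose $i,j$ with phase $\phi$ under different members of $J$. Then $\rho^\phi_{ij}=\mu_\phi=\mu'_\phi$, although $i$ and $j$ lie under one child of $v'$. This contradicts (7).

*Computation.* Work down from the root, where $\mu=0$. For $v\ne0$, $\mu_\phi$ is the least $\rho^\phi_{ij}$ on $S_v$. The node $v$ is the measured node $i$ if $\rho^\phi_{ii}=\mu_\phi$ for some $\phi$, and is hidden if there is no such $i$. Join $i,j\in S_v\setminus\{v\}$ when $\rho^\phi_{ij}>\mu_\phi$ for some common phase $\phi$. The components of this graph are the measured sets of the children.

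Each of the at most $2M$ nodes costs $O(M^2)$ operations. The matrices $D_v$ are then read from (5), and computing $Z$ takes one matrix inversion. ∎

## 6 Reverse Kron reduction of arbitrary feeders

In this section we show that the hardness in Theorem 3 disappears for feeders, whether or not the realization is unique.

**Theorem 6 (Feeders).** Given $\bar Y$ and a measured node $0$, one can decide in polynomial time whether a feeder rooted at $0$ has Kron reduction $\bar Y$, and compute one if so.

By Lemma 1 we may first check that $\bar Y$ is symmetric with the range required of a feeder, and compute $Z$ and the phase sets of the measured nodes.

### 6.1 Basic idea: one matrix for each subtree

Equation (5) leaves discrete choices. For example, suppose nodes 1 and 2 have phase $a$ and node 3 has phase $b$. Then the trees $((1,3),2)$ and $((2,3),1)$ both fit every $Z$, and only (6) can tell them apart. In Section 4, many choices of this kind interact. We will summarize each subtree of a feeder by one matrix and show that this matrix takes only polynomially many values.

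A *shape* on $S\subseteq M\setminus\{0\}$ is a rooted tree with measured nodes $S$, in which each hidden node has at least two children and each measured node has all the phases of its measured descendants. A hidden node receives the union of the phases below it. We call the root of a shape its *top*. The shape is *feasible* if there are symmetric matrices $D_v$ that satisfy (5) on $S$ and (6) on the lines of the shape.

Lemma 4 applies to shapes. Let $D_v^\circ$ denote $D_v$ with its free entries set to zero. If it exists, it is determined by $Z$ and the shape.

Consider a shape $T$ with top $v$ and with subshapes $T_w$ at the children $w$. Put $\Sigma_w:=\Phi_w\setminus\Pi_w$, and define recursively
$$N_w:=R(T_w)-\operatorname{Re}D_v^\circ[\Phi_w],\qquad R(T):=\operatorname{Re}D_v^\circ+\sum_wN_w/N_w[\Sigma_w].\tag{8}$$
Each Schur complement is placed in the block $\Pi_w\times\Pi_w$. Conditions on empty blocks are vacuous. We call $R(T)$ the *cap* of $T$.

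**Lemma 7 (Caps).** The shape $T$ is feasible if and only if all $T_w$ are feasible, $D_v^\circ$ exists, and all $N_w[\Sigma_w]\succ0$. In that case, for any real symmetric $X$, the matrices can be chosen with $\operatorname{Re}D_v\succ X$ if and only if $R(T)\succ X$.

*Proof.* We use induction on the shape. Let $F_w$ be the real part of the free block of $D_v$ on $\Pi_w$. By induction, a feasible $T_w$ can be placed below $D_v$ exactly when $R(T_w)\succ\operatorname{Re}D_v[\Phi_w]$. By the Schur complement criterion, this means
$$N_w[\Sigma_w]\succ0\qquad\text{and}\qquad F_w\prec N_w/N_w[\Sigma_w].$$
Different children constrain different blocks. So $\operatorname{Re}D_v\preceq R(T)$ always holds, and $\operatorname{Re}D_v$ can be arbitrarily close to $R(T)$. ∎

### 6.2 Number of caps

**Lemma 8.** Fix $Z$ and $S$. The feasible shapes on $S$ have $M^{O(1)}$ distinct caps, each of polynomial bit size.

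*Proof.* Let $T$ be feasible. For $\phi\in\Phi_v$, let $C_v^\phi$ be the set of nodes of $S_v$ that have phase $\phi$. Call it a *$\phi$-clade*. Clades of different phases are regarded as different.

By (6), $\operatorname{Re}D^{\phi\phi}$ increases strictly along the path to a node $i$ with phase $\phi$. So the $\phi$-clades that contain $i$ are exactly the sets
$$\{j\in S:\ \phi\in\Phi_j,\ \rho^\phi_{ij}\ge\rho^\phi_{ik}\},\qquad k\in S,\ \phi\in\Phi_k.\tag{9}$$
Hence there are $O(M^2)$ clades, and they do not depend on $T$.

*Step 1: the cap is a Schur complement.* Attach a real variable to each clade, and let $x_v$ list the variables of the clades $C_v^\phi$. Put $z_w^\circ:=D_w^\circ-D_v^\circ[\Phi_w]$ for a child $w$ of $v$, and put $z^\circ:=D^\circ$ at the top. Define
$$K_T(x):=\sum_{u\in T}x_u^{\sf T}(\operatorname{Re}z_u^\circ)\,x_u.$$
If $v$ is the top, then
$$K_T=x_v^{\sf T}(\operatorname{Re}D_v^\circ)x_v+\sum_w\Big(K_{T_w}-x_w^{\sf T}(\operatorname{Re}D_v^\circ[\Phi_w])x_w\Big).$$

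Different $T_w$ have different clades. The only clades that $T_w$ shares with $v$ are the $C_w^\phi$ with $\phi\in\Pi_w$. Eliminate variables from the leaves upward. By induction, the term of $w$ first becomes $x_w^{\sf T}N_wx_w$, and eliminating its coordinates in $\Sigma_w$ then gives (8). All pivots $N_w[\Sigma_w]$ are positive definite.

So the block of $K_T$ on the clades not at the top is positive definite, and $R(T)$ is its Schur complement. The entries of $K_T$ are signed sums of $O(M)$ entries of $\operatorname{Re}Z$. This bounds the bit size.

*Step 2: at most six paths matter.* Let the *core* consist of the nodes reached from the top by steps to children $w$ with $\Pi_w\ne\emptyset$. A subtree that hangs off the core shares no clade with the rest of $T$. So $R(T)$ is determined by the sum $K^{\rm core}$ of the terms of $K_T$ over core nodes.

A node with $p$ phases has at most $p$ children in the core. If it has two or more, each of them has fewer than $p$ phases. Hence the core has at most $3!=6$ leaves.

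*Step 3: each path has a short description.* Take a core leaf and phases $\phi,\psi$ of the top, possibly equal. Take the lowest ancestor of that leaf with both phases, and let $A$ and $A'$ be its $\phi$- and $\psi$-clades. Let $v$ now denote the lowest node of $T$ with these two clades. A step that preserves a clade has a private phase, so $v$ is in the core. By the choice of $v$, the entry $D_v^{\phi\psi}$ is not free, so it is an entry of $Z$.

Record $(\phi,\psi,A,A',D_v^{\phi\psi})$. There are at most 36 records, each with $O(M^6)$ possible values. It remains to show that they determine $K^{\rm core}$.

Fix a record. Let $A_1\supsetneq\dots\supsetneq A_m=A$ and $A'_1\supsetneq\dots\supsetneq A'_n=A'$ be the $\phi$- and $\psi$-clades containing $A$ and $A'$. They are known from (9). The nodes with a clade in each chain are exactly the ancestors of $v$. Let $u_r$ and $u'_s$ be the lowest ancestors of $v$ with clades $A_r$ and $A'_s$.

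Let $\Gamma_{rs}$ be the sum of the entries of $K^{\rm core}$ at $(A_{r'},A'_{s'})$ over $r'\le r$ and $s'\le s$. This sum telescopes to the value of $\operatorname{Re}(D^\circ)^{\phi\psi}$ at the higher of $u_r$ and $u'_s$.

For $r<m$, choose $i_r\in A_r\setminus A_{r+1}$. Then $i_r\wedge j=u_r$ for any $j\in A'$, so $D_{u_r}^{\phi\psi}=Z_{i_rj}^{\phi\psi}$. For $s<n$, choose $j_s\in A'_s\setminus A'_{s+1}$ and obtain $D^{\phi\psi}_{u'_s}$ in the same way. The value at $u_m=u'_n=v$ is recorded. There are now three cases.

* If $r=m$ or $s=n$, we know which node is higher, so $\Gamma_{rs}$ is known.
* If the values at $u_r$ and $u'_s$ agree, $\Gamma_{rs}$ is their real part.
* Otherwise $u_r\ne u'_s$. The higher of them is $i_r\wedge j_s$, so $\Gamma_{rs}=\operatorname{Re}Z^{\phi\psi}_{i_rj_s}$.

Taking differences recovers all entries of $K^{\rm core}$ between the two chains. Every core node is an ancestor of a core leaf, so every nonzero entry of $K^{\rm core}$ is covered by some record. ∎

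### 6.3 Identification of sibling sets

For a set $S$ and a matrix $D$, let $G(S,D)$ be the graph on $S$ that joins distinct $i,j$ when $Z_{ij}\ne D[\Phi_i,\Phi_j]$.

**Lemma 9.** If some feeder realizes $Z$, then one does in which, for every node $v$, the sets $S_w$ of its children are the components of $G(S_v\setminus\{v\},D_v)$.

*Proof.* Process the nodes from the root downward. By (5), each component $S'$ at $v$ lies under one child. Replace the subtrees below $v$ by one subtree for each component. For $S'$, keep the nodes $i\wedge j$ with $i,j\in S'$, in their ancestor order. Restrict the matrix of each kept node to the phases of the nodes of $S'$ in its subtree.

A measured node below $v$ is joined to all its measured descendants, by (7). So every kept measured node belongs to $S'$, and the new subtree is a shape. Equation (5) persists within a component, and it holds between components by the definition of the graph. Inequality (6) persists by transitivity and restriction to principal submatrices. Now continue with the new children. ∎

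A *pattern* is a symmetric matrix of order at most 3 whose entries are entries of $Z$ or a symbol $*$, which is unequal to every number. There are $O(M^{12})$ patterns.

In Lemma 9, replace the free entries of $D_v$ by $*$. This can only add edges inside the sets $S_w$, so the components do not change. Hence the children of each hidden node are described by a pattern.

### 6.4 Summary: Algorithm 1

A *candidate* is a union of at most three sets (9), taken with $S=M\setminus\{0\}$. There are $O(M^6)$ candidates. In any feeder, each $S_v$ with $v\ne0$ is a candidate.

**Algorithm 1: reverse Kron reduction of a feeder.**

**Given:** $Z$.

**Iterate** over the candidates $S$ in order of increasing size:

1. Try each $i\in S$ that has all the phases of $S$ as the top, with the components of $G(S\setminus\{i\},Z_{ii})$ as parts. Also try a hidden top for each pattern $D$ such that $G(S,D)$ is disconnected, with its components as parts.
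2. At most three parts have a private phase. For these, try all combinations of stored shapes. For each other part, take any stored shape with $N_w\succ0$. Abandon the trial if $D^\circ$ does not exist at the top or a required shape is missing.
3. Test feasibility by Lemma 7. Store a feasible shape for $S$ if its cap is new for $S$.

**Return:** for each component of $G(M\setminus\{0\},0)$, a stored shape with positive definite cap, attached to node $0$. If some component has none, report that no feeder exists.

*Proof of Theorem 6.* Only feasible shapes are stored, so Lemma 8 bounds the running time by a polynomial.

Suppose a feeder exists, and choose it as in Lemma 9. By (8), a cap depends on the subshapes only through the caps of children with private phases. By induction from the leaves, the cap of every subtree of this feeder is stored. The caps at the children of the root are positive definite by Lemma 7. So the algorithm returns a tree.

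Conversely, suppose the algorithm returns a tree. We construct its impedances. Let $R_v$ be the cap at $v$, with $R_0:=0$. Let $\Lambda_v$ be the diagonal 0–1 matrix of the phases that are private to some child of $v$.

For a child $w$ of $v$, put $E_w:=R_w-R_v[\Phi_w]$. By (8), or by the final test if $v=0$, we have $E_w\succeq0$ and $E_w[\Sigma_w]\succ0$. Hence $E_w+\Lambda_v[\Phi_w]\succ0$. These matrices have polynomial bit size. So we can compute a rational $\kappa\in(0,1)$ of polynomial bit size that is smaller than all their eigenvalues.

Put $\varepsilon_v:=\kappa^{\operatorname{depth}(v)}$ and
$$\operatorname{Re}D_v:=R_v-\varepsilon_v\Lambda_v,\qquad\operatorname{Im}D_v:=\operatorname{Im}D_v^\circ.$$
These matrices differ from the $D_v^\circ$ only in free entries, so (5) holds. Moreover
$$\operatorname{Re}z_w=E_w+\varepsilon_v\Lambda_v[\Phi_w]-\varepsilon_w\Lambda_w\succeq\varepsilon_v\big(E_w+\Lambda_v[\Phi_w]-\kappa\mathbf I\big)\succ0.$$
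This is a feeder of polynomial bit size with Kron reduction $\bar Y$. ∎

**Remark 2.** Our bound on the running time has a very large exponent. Theorem 6 settles the complexity of the problem for feeders, but it is not a practical method. It also does not force the output to be uniform. When (U1)–(U3) hold, the cubic algorithm of Theorem 5 returns the true network, uniform or not.
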